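# A Ghost-Sample Proof of Generalization for Moment Distributionally Robust Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-based distributionally robust prediction minimizes the worst-case loss over distributions whose feature means are close to the empirical ones. Li et al. [2022, Theorem 2] state a dimension-free bound on its excess worst-case risk, with no restriction on the norm. We show that this statement is false for every $\ell_\alpha$ norm with $1<\alpha<2$, and that the uniform convergence used in its proof fails even for the Euclidean norm. For the Euclidean norm we give a short proof based on convexity and exchangeability. It recovers the stated inequality, constants included, above an explicit sample size. A refinement recovers it for all sample sizes up to an absolute constant factor. We do not obtain the stated constants in general when the bound is within a constant factor of being trivial.

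## 1 Introduction

A structured predictor chooses among exponentially many outputs, so a useful guarantee should not depend on their number. Li et al. [2022] state such a guarantee for distributionally robust optimization (DRO) under moment constraints. Take $m$ samples, a loss with values in $[0,K]$, features of norm at most $B$, an ambiguity radius $\varepsilon>0$, and $\rho\in(0,1]$. Their Theorem 2 asserts that, with probability at least $1-\rho$, the excess worst-case risk $\mathcal E$ satisfies

$$
\mathcal E\le\Gamma:=\frac{4KB}{\varepsilon\sqrt m}\left(1+\frac32\sqrt{\frac{\ln(4/\rho)}2}\right).\tag{1}
$$

Their statement allows any norm. In that generality it is false (Proposition 1), so it cannot be proved as written. We therefore treat the Euclidean norm, which their implementation uses, and keep the loss, features, dimension and number of outputs arbitrary.

Our argument rests on one observation. A norm penalty does not stabilize the length of the learned parameter, but once that length is known, changing a few samples barely moves the parameter. A few fresh samples turn this stability into a tail bound. The only union bound is over the length.

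**Contributions.**

1. We disprove (1) for general norms and identify a step of the published proof that also fails for the Euclidean norm.
2. For the Euclidean norm, we give a short proof of (1) whenever $\sqrt m\ge75(B/\varepsilon)\ln(4m/\rho)$. It uses no Rademacher complexity, contraction inequality or stability generalization theorem, and no result of Li et al.
3. We refine the proof to obtain (1) whenever $\Gamma\le cK$, for an absolute constant $c>0$. Hence $\mathcal E\le\Gamma/c$ holds for all parameters, with the same probability.

Inequality (1) is trivial when $\Gamma\ge K$. Our results thus fall short of its Euclidean version only when $cK<\Gamma<K$, and there only by a constant factor.

**Paper structure.** Section 2 gives the setting and earlier work. Section 3 presents the method and the main bound. Section 4 removes the logarithm from the sample size condition. Section 5 concludes.

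## 2 Background and Related Works

### 2.1 Moment Distributionally Robust Prediction

Each input $x$ has a finite output set $\mathcal Y(x)$, such as the arborescences of a graph. Let $P$ be the law of $z=(x,y)$, and let $P_S$ be the empirical law of $S\sim P^m$. We write $Ph$ and $P_Sh$ for the means of a function $h$. All functions and choices of optimizers are taken to be measurable. Ties may otherwise be broken arbitrarily.

Assume $0\le\ell\le K$ and $\|\phi\|\le B$, where $\phi(x,y)\in\mathbb R^d$. For distributions $p,q$ on $\mathcal Y(x)$, define $\ell(p,q)$ and $\phi(x,q)$ by averaging, and put $H_x(q):=\min_p\ell(p,q)\in[0,K]$. The adversarial surrogate is

$$
\begin{aligned}
f_\theta(z)&:=\min_p\max_q\big[\ell(p,q)+\theta\cdot(\phi(x,q)-\phi(z))\big]\\
&\phantom{:}=\max_q\big[H_x(q)+\theta\cdot(\phi(x,q)-\phi(z))\big],
\end{aligned}\tag{2}
$$

where the second line is the minimax theorem for matrix games. The prediction $p^\theta_x$ is a minimizing $p$. Let $\theta^*$ and $\theta_S$ minimize, respectively,

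$$
F(\theta):=Pf_\theta+\varepsilon\|\theta\|_*,\qquad F_S(\theta):=P_Sf_\theta+\varepsilon\|\theta\|_*.
$$

The surrogate is nonnegative, convex and $2B$-Lipschitz in $\theta$, and $f_0\le K$. Comparison with $\theta=0$ shows that both minimizers have dual norm at most $K/\varepsilon$.

The ambiguity set, the worst-case risk and its excess are

$$
\mathcal B(P):=\{Q:Q_X=P_X,\ \|Q\phi-P\phi\|\le\varepsilon\},
$$

$$
W(\theta):=\sup_{Q\in\mathcal B(P)}\mathbb E_Q\,\ell(p^\theta_X,Y),\qquad \mathcal E:=W(\theta_S)-W(\theta^*).
$$

By (2), $\ell(p^\theta_x,y')\le f_\theta(x,y)+\theta\cdot(\phi(x,y)-\phi(x,y'))$. Averaging over $(x,y)\sim P$ and $y'\sim Q(\cdot\mid x)$ gives

$$
W(\theta)\le F(\theta).\tag{3}
$$

The norm bound and (3) also appear in the argument of Li et al.

### 2.2 Uniform Convergence

Farnia and Tse [2016, Theorem 3] prove a bound of the form (1) for a scalar encoding of the label and a restricted family of norms. Li et al. follow them and invoke Theorem 26.12 of Shalev-Shwartz and Ben-David [2014]. That theorem concerns Euclidean balls and losses that depend on one inner product. The surrogate (2) depends on one inner product per output. Both restrictions matter.

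**Proposition 1.** *For every $m$ the following hold.*

*(a) Let $1<\alpha<2$ and $\alpha'=\alpha/(\alpha-1)$. There is a tree prediction problem with Hamming loss, $\|\cdot\|=\|\cdot\|_\alpha$, $K=2$, $B=1$ and $\varepsilon=(2m)^{-1/\alpha'}/4$, in which $\mathcal E\ge1/4$ for every sample and every choice of optimizers.*

*(b) There is a Euclidean problem with $K=B=1$ and $\varepsilon=1/4$, in which $\sup_{\|\theta\|\le K/\varepsilon}(Pf_\theta-P_Sf_\theta)\ge1$ for every sample.*

In (a), $\Gamma=O(m^{1/\alpha'-1/2})\to0$ for fixed $\rho$, so (1) fails for large $m$. Part (b) adapts the known failure of uniform convergence for convex losses [Shalev-Shwartz et al., 2009, Feldman, 2016].

### 2.3 Stability and Ghost Samples

Strongly convex penalties give uniform stability [Bousquet and Elisseeff, 2002]. Klochkov and Zhivotovskiy [2021] derive high-probability excess risk bounds from it, and Nguyen-Cung and Nguyen [2026a,b] remove the remaining logarithm of the sample size. These results do not apply directly here, because $F_S$ can be flat or nearly flat along a ray.

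We borrow two further ideas. Carmon et al. [2023] split the excess risk into a linear term and a nonnegative Bregman divergence, then use a net of the whole parameter ball. We use their split. Scenario optimization bounds a risk through its moments, using additional samples [Campi and Garatti, 2008], and Hanneke and Kontorovich [2026, Lemma 4.3] do so for support vector machines. Lemma 4 is a weighted form of that device.

## 3 Method

We decompose the excess risk, state two general lemmas, and combine them. The proofs appear in Appendix A, in the order of the statements.

### 3.1 Formulation

From now on the norm is Euclidean. The case $K=0$ is trivial. Otherwise, replacing $(\ell,\phi,\theta)$ by $(\ell/K,\phi/\varepsilon,\varepsilon\theta/K)$ preserves the predictions and divides $\mathcal E$ and $\Gamma$ by $K$. Except in the statements of Theorems 5 and 6, we therefore take $K=\varepsilon=1$ and write $\beta$ for the new feature bound $B/\varepsilon$. All minimizers then lie in the unit ball.

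We use the standard rules for subdifferentiating a maximum and an expectation [Bertsekas, 1973, Rockafellar and Wets, 1982]. Here they say that every subgradient of $\theta\mapsto Pf_\theta$ has the form $\mathbb E_P[\phi(X,q_X)-\phi(X,Y)]$, for a measurable choice of maximizers $q_x$ in the second line of (2). Optimality of $\theta^*$ thus gives maximizers $q_x^*$ and a vector $u^*$ such that

$$
g(z):=\phi(x,q^*_x)-\phi(z),\qquad Pg=-u^*,\qquad\|u^*\|\le1,\qquad u^*\cdot\theta^*=\|\theta^*\|.\tag{4}
$$

Define

$$
D_\theta(z):=f_\theta(z)-H_x(q_x^*)-\theta\cdot g(z),\qquad J(\theta):=\|\theta\|-u^*\cdot\theta,\qquad\xi:=P_Sg-Pg.
$$

**Lemma 2.** *Both $D_\theta$ and $J(\theta)$ are nonnegative and vanish at $\theta^*$, and $D_\theta$ is $2\beta$-Lipschitz in $\theta$. Moreover,*

$$
\mathcal E\le F(\theta_S)-F(\theta^*)=PD_{\theta_S}+J(\theta_S),\tag{5}
$$

$$
F_S(\theta)-F_S(\theta^*)=P_SD_\theta+J(\theta)+\xi\cdot(\theta-\theta^*).\tag{6}
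$$

### 3.2 Stability up to Length

**Lemma 3.** *Let $h,h':\mathbb R^d\to\mathbb R$ be convex. Let $\theta,\theta'$ minimize $h+\|\cdot\|$ and $h'+\|\cdot\|$, and let $r,r'$ be their norms. Then $\theta=ru$ and $\theta'=r'u'$ for vectors $u,u'$ in the unit ball with*

$$
(u-u')\cdot(\theta-\theta')\le(h-h')(\theta')-(h-h')(\theta).\tag{7}
$$

*If $h-h'$ is $L$-Lipschitz, then $\|\theta-\theta'\|\le|r-r'|+rL$.*

### 3.3 Ghost Samples

Fix an integer $k\ge1$ and a set $A$ of samples. Suppose each $S\in A$ determines a bounded function $\psi_S\ge0$ of $z$. Call $S,S'\in A$ *linked* if there are $k$-tuples $T,T'$ such that $(S,T)$ is a rearrangement of $(S',T')$, with $\psi_S>0$ on $T$ and $\psi_{S'}>0$ on $T'$.

**Lemma 4.** *For $S\in A$, let $\psi_S^+\ge0$ satisfy $\sup\psi^+_S-\inf\psi^+_S\le M$. If $\psi_S\le\psi^+_{S'}$ whenever $S$ and $S'$ are linked, then*

$$
\Pr\left[S\in A\ \text{ and }\ P\psi_S>\frac54\Big(P_S\psi_S^++\frac{kM}m\Big)\right]\le\Big(\frac45\Big)^k.
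$$

### 3.4 Statistical Properties

Identity (6) bounds the empirical mean of $D_{\theta_S}$ through the single random vector $\xi$. Lemmas 3 and 4 transfer that bound to the population mean in (5).

**Theorem 5.** *For the Euclidean norm and all $m\ge1$, $\varepsilon>0$ and $\rho\in(0,1]$, with probability at least $1-\rho$,*

$$
\mathcal E\le\frac56\,\Gamma+\frac{110\,KB^2\ln(4m/\rho)}{\varepsilon^2m}.
$$

*In particular, (1) holds with this probability if $\sqrt m\ge75(B/\varepsilon)\ln(4m/\rho)$.*

Li et al. propose radii $\varepsilon=m^{-a}$ with $0<a<1/2$. For these radii and fixed $B$ and $\rho$, the condition holds for all large $m$.

## 4 Extensions

The factor $\ln m$ comes from dividing the possible lengths into $m$ intervals. Ghost points with small surrogate loss need the length only coarsely. Points with large loss need it more precisely, but they are rare in the training sample. Applying Lemma 4 separately at each scale of the loss removes the factor.

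**Theorem 6.** *There is an absolute constant $c\in(0,1)$ such that, for the Euclidean norm, (1) holds with probability at least $1-\rho$ whenever $\Gamma\le cK$. Consequently, for all $m$, $\varepsilon$ and $\rho$, we have $\mathcal E\le\Gamma/c$ with probability at least $1-\rho$.*

## 5 Discussion and Conclusion

The bound of Li et al. needs a restriction on the norm, and uniform convergence over the parameter ball cannot establish it. For the Euclidean norm, its rate is nevertheless correct, with no dependence on the dimension or the number of outputs. Its constants are correct under the condition of either Theorem 5 or Theorem 6. We have not computed $c$, and we leave open whether the original constants hold throughout $cK<\Gamma<K$.

## References

D. P. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. *Journal of Optimization Theory and Applications*, 12, 1973.

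O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 2008.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

F. Farnia and D. Tse. A minimax approach to supervised learning. *NeurIPS*, 2016.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. *NeurIPS*, 2021.

Y. Li, D. Saeed, X. Zhang, B. D. Ziebart, and K. Gimpel. Moment distributionally robust tree structured prediction. *NeurIPS*, 2022.

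C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.

R. T. Rockafellar and R. J.-B. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 7, 1982.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

## A Technical Proofs

We use two classical inequalities.

- **Maclaurin.** For nonnegative numbers, the average product over all $k$-subsets of indices is at most the $k$-th power of their mean.
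- **McDiarmid [1989].** If a function of $m$ independent variables changes by at most $b$ when one variable changes, it exceeds its mean by more than $s>0$ with probability at most $\exp(-2s^2/(mb^2))$.

### Proof of Proposition 1

(a) Join a root to one other vertex by two parallel arcs labelled $\pm1$. There are two arborescences, and the Hamming loss is $1-yy'$. Let $X$ be uniform on $\{1,\dots,2m\}$, let $Y=+1$, and put $\phi(x,y)=ye_x$.

For a prediction with mean $\mu\in[-1,1]$, the inner maximum in (2) at $z=(x,+1)$ is $1+|\theta_x-\mu|-\theta_x$. The optimal $\mu$ is therefore $\theta_x$ clipped to $[-1,1]$, and $f_\theta(x,+1)=\max(1,|\theta_x|)-\theta_x$.

If $x$ is absent from $S$, then $\theta_x$ enters $F_S$ only through $\|\theta\|_{\alpha'}$, which strictly increases with $|\theta_x|$. Hence $(\theta_S)_x=0$, and the prediction at $x$ has expected loss $1$. At least half the inputs are absent and $P\in\mathcal B(P)$, so $W(\theta_S)\ge1/2$. On the other hand, (3) gives

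$$
W(\theta^*)\le F(\theta^*)\le F(1,\dots,1)=\varepsilon(2m)^{1/\alpha'}=1/4.
$$

(b) Keep the same $X$. Let the outputs be the subsets $V\subseteq\{1,\dots,2m\}$, with the 0–1 loss and true output $\emptyset$. Put $\phi(x,V)=\mathbf 1\{x\in V\}e_V$, where the $e_V$ are orthonormal. Take $V$ to be the set of absent inputs and $\theta=4e_V$. Then $f_\theta\ge4$ on $V$, and $f_\theta\le1$ off $V$. Thus $Pf_\theta\ge2$ and $P_Sf_\theta\le1$. ∎

### Proof of Lemma 2

By (2),

$$
D_\theta(z)=\max_q\big[H_x(q)-H_x(q^*_x)+\theta\cdot(\phi(x,q)-\phi(x,q^*_x))\big].\tag{8}
$$

This is $2\beta$-Lipschitz in $\theta$. The choice $q=q_x^*$ gives zero and is optimal at $\theta^*$. The claims about $J$ follow from (4). Write $H^*(z):=H_x(q^*_x)$. The definitions give

$$
F(\theta)=PH^*+PD_\theta+J(\theta),\qquad F_S(\theta)=P_SH^*+P_SD_\theta+J(\theta)+\xi\cdot\theta.
$$

These imply (6), the equality in (5), and $F(\theta^*)=PH^*$.

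By (4), the distribution with marginal $P_X$ and conditionals $q_x^*$ belongs to $\mathcal B(P)$. Every predictor has risk at least $PH^*$ under it. Hence $W(\theta^*)\ge F(\theta^*)$, and (3) gives the inequality in (5). ∎

### Proof of Lemma 3

Optimality gives a subgradient $u$ of the norm at $\theta$ with $-u\in\partial h(\theta)$. In particular, $\|u\|\le1$ and $\theta=ru$. Choose $u'$ likewise. Adding

$$
h(\theta')-h(\theta)\ge u\cdot(\theta-\theta'),\qquad h'(\theta)-h'(\theta')\ge-u'\cdot(\theta-\theta')
$$

gives (7). Now take the inner product of $\theta-\theta'=r(u-u')+(r-r')u'$ with $\theta-\theta'$. By (7), $\|\theta-\theta'\|^2\le(rL+|r-r'|)\|\theta-\theta'\|$. ∎

### Proof of Lemma 4

Let $E$ be the event in question. Draw $T\sim P^k$ independently of $S$, and set

$$
Z(S,T):=\prod_{z\in T}\frac{\psi_S(z)}{P\psi_S}\quad\text{if }S\in E,\qquad Z(S,T):=0\quad\text{otherwise}.
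$$

Then $\mathbb EZ=\Pr(E)$. By exchangeability, it suffices to fix a list $U$ of $m+k$ points and show that $Z$ averages to at most $(4/5)^k$ over its permutations.

We may assume that some permutation has $Z>0$. Among these, choose $(S',T')$ with the smallest $P\psi_{S'}$. Any permutation $(S,T)$ with $Z>0$ has $S$ linked to $S'$. Hence every permutation satisfies

$$
Z(S,T)\le\prod_{z\in T}\frac{\psi^+_{S'}(z)}{P\psi_{S'}}.
$$

By Maclaurin's inequality and $S'\in E$, the average of the right side is at most

$$
\left(\frac{P_U\psi^+_{S'}}{P\psi_{S'}}\right)^k\le\left(\frac{P_{S'}\psi^+_{S'}+kM/m}{P\psi_{S'}}\right)^k\le\Big(\frac45\Big)^k.\qquad∎
$$

### Proof of Theorem 5

If $\beta<1/2$, the penalty forces $\theta_S=\theta^*=0$, and (5) gives $\mathcal E\le0$. So assume $\beta\ge1/2$. Write $t:=\beta^2/m$ and $D_S:=D_{\theta_S}$. Lemma 2 gives $0\le D_S\le4\beta$.

*The empirical mean.* Since $\|g\|\le2\beta$, we have $\mathbb E\|\xi\|\le(\mathbb E\|\xi\|^2)^{1/2}\le2\sqrt t$. One sample changes $\|\xi\|$ by at most $4\beta/m$. By McDiarmid's inequality, with probability at least $1-\rho/2$,

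$$
\|\xi\|\le w:=2\sqrt t\,\big(1+\sqrt{2\ln(2/\rho)}\big)\le\tfrac23\Gamma.
$$

By (6), $\theta^*$ minimizes $F_S(\theta)-\xi\cdot\theta$. Lemma 3 then gives $\|\theta_S-\theta^*\|\le1+\|\xi\|$. Since $F_S(\theta_S)\le F_S(\theta^*)$, identity (6) yields

$$
P_SD_S+J(\theta_S)\le w+w^2.\tag{9}
$$

*The population mean.* Let $k:=\lceil4.5\ln(2m/\rho)\rceil$, so that $m(4/5)^k\le\rho/2$. Split $[0,1]$ into $m$ intervals of length $1/m$. Let $A$ be the set of samples for which $\|\theta_S\|$ lies in a given interval, and take $\psi_S=D_S$.

If $S$ and $S'$ are linked, then

$$
P_Sf_\theta-P_{S'}f_\theta=\frac1m\Big(\sum_{z\in T'}f_\theta(z)-\sum_{z\in T}f_\theta(z)\Big),\tag{10}
$$

which is $(4\beta k/m)$-Lipschitz. Lemma 3 gives $\|\theta_S-\theta_{S'}\|\le(1+4\beta k)/m$. Thus Lemma 4 applies with $\psi_S^+=D_S+2\beta(1+4\beta k)/m$ and $M=4\beta$. Take a union bound over the intervals and use $1\le2\beta$. With probability at least $1-\rho/2$,

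$$
PD_S\le\tfrac54\big(P_SD_S+(16k+4)t\big)\le\tfrac54P_SD_S+90\,t\ln(4m/\rho).\tag{11}
$$

*Conclusion.* Combine (5), (9) and (11), using $J\ge0$ and $w^2\le16t\ln(4/\rho)$:

$$
\mathcal E\le\tfrac54(w+w^2)+90\,t\ln(4m/\rho)\le\tfrac56\Gamma+110\,t\ln(4m/\rho).
$$

Finally, $\Gamma\ge8.9\sqrt t$, so the last term is at most $\Gamma/6$ when $75\sqrt t\ln(4m/\rho)\le1$. ∎

### Proof of Theorem 6

Keep the notation above. Assume $\beta\ge1/2$ and $\Gamma\le c$, with $c$ sufficiently small. All implied constants are absolute. Put

$$
\Lambda:=\ln\frac4{\rho t},\qquad\delta:=t\Lambda.
$$

Since $\Gamma^2\ge16t$ and $\Gamma^2\ge18t\ln(4/\rho)$, we have $t\le\delta=O(\Gamma^{3/2})$. We will show that, with probability at least $1-\rho/2$,

$$
PD_S\le\big(\tfrac54+O(\delta)\big)P_SD_S+O(\delta).\tag{12}
$$

Together with (5) and (9), this gives $\mathcal E\le\frac56\Gamma+O(\Gamma^{3/2})\le\Gamma$. The second assertion follows because $\mathcal E\le1$ always.

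*Step 1: rescaling.* Put $v_\theta:=1+f_\theta$, and let $h$ denote either $v$ or $D$. By (2) and (8), $h_\theta(z)$ is a maximum of affine functions of $\theta$ with intercepts in $[-2,2]$. Therefore $|h_{\lambda\theta}-\lambda h_\theta|\le2|\lambda-1|$ for $\lambda>0$.

Suppose $\theta=ru$ and $\theta'=r'u'$, where $u,u'$ are unit vectors and $|\ln(r'/r)|\le\eta\le1$. Pass from $\theta$ to $\theta'$ through $r'u$, and in the other direction through $ru'$. Using $e^\eta-1\le2\eta$ and the Lipschitz bound gives, pointwise,

$$
|h_\theta-h_{\theta'}|\le2\eta\big(2+\min(h_\theta,h_{\theta'})\big)+2\sigma,\qquad\sigma:=\beta(r+r')\|u-u'\|.\tag{13}
$$

*Step 2: scales and intervals.* Write $v_S:=v_{\theta_S}$. Then $1\le v_S\le2+2\beta$ and $P_Sv_S\le2$. Let $n:=\lceil\ln(2+2\beta)\rceil$. The functions

$$
\chi_j(v):=\max(0,1-|\ln v-j|),\qquad j=0,\dots,n,
$$

sum to one on $[1,2+2\beta]$.

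For each $j$, put $\eta:=te^{-j}$. Partition $[0,1]$ into $[0,1/m]$ and the nonempty intervals $(e^{-(i+1)\eta},e^{-i\eta}]\setminus[0,1/m]$, for $i\ge0$. Their right endpoints sum to at most $3/\eta$. To an interval with right endpoint $a$, assign the least integer $k$ such that

$$
(4/5)^k\le\rho\,a\,\eta\,e^{-j}/10.
$$

The right sides sum to less than $\rho/2$ over all intervals and all $j$. Moreover, $k=O(\Lambda+j+\ln(1/a))$. Since $a\ln(1/a)\le1$ and $\ln(1/a)\le\ln m\le\Lambda+2n$,

$$
akt=O(\delta(1+j)),\qquad k=O(\Lambda+n).\tag{14}
$$

*Step 3: linked samples.* Fix $j$ and an interval. Let $A$ be the set of samples with $\|\theta_S\|$ in that interval, and take $\psi_S:=D_S\chi_j(v_S)$. We claim that linked samples satisfy

$$
|h_S-h_{S'}|\le2t\min(h_S,h_{S'})+O(\delta(1+j)),\qquad h\in\{v,D\}.\tag{15}
$$

For the interval $[0,1/m]$, the left side is at most $4\beta/m\le8t$.

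For any other interval, apply (13) to $\theta_S=ru$ and $\theta_{S'}=r'u'$. We have $v_S\le e^{j+1}$ on $T$ and $v_{S'}\le e^{j+1}$ on $T'$. Hence $|f_{\theta_S}-f_{\theta_{S'}}|\le10t+2\sigma$ at these $2k$ points. By (7) and (10),

$$
\tfrac12(r+r')\|u-u'\|^2=(u-u')\cdot(\theta_S-\theta_{S'})\le\frac{2k}m(10t+2\sigma).
$$

Thus $\sigma^2\le8akt(10t+2\sigma)$, which implies $\sigma\le\max(t,96akt)$. Now (13) and (14) give (15).

Wherever $\psi_S>0$, we have $|\ln v_S-j|<1$. There (15) gives $|v_{S'}/v_S-1|=O(\delta)$, and so $|\ln v_S-\ln v_{S'}|=O(\delta)\le1$. Since $\chi_j$ is 1-Lipschitz in $\ln v$, there is an absolute constant $C$ such that $\psi_S\le\psi^+_{S'}$ for all linked pairs, where

$$
\psi_S^+:=\big((1+C\delta)D_S+C\delta(1+j)\big)\big(\chi_j(v_S)+C\delta\,\mathbf 1\{|\ln v_S-j|\le2\}\big).
$$

This function is nonnegative and $O(\beta)$. Lemma 4 therefore applies with $M=O(\beta)$.

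*Step 4: summation.* With probability at least $1-\rho/2$, none of the exceptional events of Lemma 4 occurs. For each $j$, take the inequality for the interval containing $\|\theta_S\|$, and add these inequalities.

The functions $\psi_S$ sum to $D_S$. At each point, at most five values of $j$ contribute to $\sum_j\psi_S^+$, and each has $1+j\le3+\ln v_S\le3v_S$. Hence

$$
\sum_jP_S\psi^+_S\le(1+5C\delta)\big((1+C\delta)P_SD_S+6C\delta\big).
$$

By (14) and $(n+1)^2=O(\beta)$, the terms $kM/m$ sum to $O\big((n+1)(\Lambda+n)\beta/m\big)=O(\delta)$. This proves (12). ∎
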